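# A Dichotomy for Opacity under Finite-State Information Release Mechanisms with Traceable Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an Orwellian observation, later events can alter how earlier ones appear. Hou, Yin and Li pointed out that opacity must then be defined through the whole history of observations. They verified it for one mechanism, which releases all held events at designated states. We classify all finite-state mechanisms of the following kind. A finite plant writes data-carrying records and issues commands, and a finite automaton attached to each record decides whether it is held, shown, revised or deleted. The intruder has perfect recall, recognizes records that it has seen before, and sees the order of records that are displayed alike. For each fixed mechanism that can display anything, verifying history-based opacity is either PSPACE-complete or undecidable. It is undecidable exactly when the mechanism contains one of two patterns, which can be detected in polynomial time. The classification is the same for current-state, initial-state, $K$-step and infinite-step opacity. Recognition of records cannot simply be dropped: without it, the original mechanism becomes undecidable once observable and held events may share a label.

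**Key words:** Opacity, Discrete-Event Systems, Orwellian Observation, Information Release, Decidability

## 1 Introduction

Opacity requires that an outsider who knows a system and watches its outputs can never be certain that a secret holds. For finite discrete-event systems (DES) in which each event is observed at once or never, its verification is PSPACE-complete [6]. Many systems do not behave in this way. A log entry may be withheld, published later, amended and finally deleted. Bryans et al. [5] called such observations *Orwellian* and showed that, without restrictions, they make opacity undecidable. The positive results closest to this paper fall into three groups.

- **Final observations.** Mullins and Yeddes [11] treated downgrading events. Bérard and Mullins [2] obtained PSPACE-completeness for rational observation functions. In both works, two strings are indistinguishable when their last observations agree.

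- **Observation histories.** Hou, Yin and Li [8] showed that this criterion can certify a system that leaks its secret, because the intruder also remembers earlier observations. They introduced history-based opacity and verified its current-state version for their *dynamic information release mechanism* (DIRM), leaving the other notions of opacity open. The recent overview [17] still describes Orwellian observation through downgrading and the DIRM. Bounded delays are treated in [16].

- **Synchronous perfect recall.** Berwanger, Doyen and Soullard [3, 4] study retroactive information in games. Their player counts every step, which an intruder in a DES cannot do.

Thus the general decidability result concerns an intruder that forgets, while the result for an intruder that remembers concerns one mechanism. This paper asks which mechanisms allow history-based opacity to be verified at all. Its contributions are as follows.

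- First, we model a mechanism by an arbitrary finite automaton attached to each record. The plant chooses the data in the records and the commands that drive the automata. Records are *traceable*, meaning that the intruder recognizes a record it has seen before, and records displayed alike are seen in order. The DIRM is a two-state instance.

- Second, we classify all these mechanisms. Two patterns, the *split* and the *flicker*, each make verification undecidable. For every fixed mechanism with neither pattern, verification is in PSPACE and every plant has a finite observer. This includes mechanisms whose history-equivalence is not a rational relation, which are beyond the method of [2].

- Finally, we show that the same boundary governs initial-state, $K$-step and infinite-step opacity. We also show that the theorem of [2] has no history-based counterpart for untraceable records.

Several ideas come from elsewhere. Automata attached to data appear in the reactive labels of Kozyri and Schneider [10]. Our undecidability proofs reduce from a theorem of Ibarra [9]. Deriving regularity from a bound on how far equivalent words can be scattered is a technique of trace theory [7, 12, 13], where a decidability classification is also known [1]. Those results concern a fixed independence relation on letters. Here, whether two occurrences commute depends on future commands, and equivalent runs need not contain the same letters. The main new step is Lemma 3, which obtains a scattering bound from the absence of the two patterns.

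Section 2 gives preliminaries, and Section 3 presents the model. Section 4 defines the patterns and proves the negative results. Section 5 gives the verification procedure and the classification. Section 6 compares log-retention designs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 System Model

A DES is a deterministic finite automaton (DFA) $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. It generates the language $\mathcal L(G)$, and we write $\delta(s)$ for $\delta(x_0,s)$. The secret states form a set $X_S\subseteq X$. NFA stands for nondeterministic finite automaton.

### 2.2 Current-State Opacity under the DIRM

In [8], $\Sigma$ is partitioned into observable events $\Sigma_o$, unobservable events $\Sigma_{uo}$ and releasable events $\Sigma_r$, and a set $X_r\subseteq X$ is given. The observation $P_R(s)$ keeps all observable events of $s$, and the releasable events up to the last visit to $X_r$. The history is
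$$H_R(s)=\{P_R(s') : s'\text{ is a prefix of }s\}.$$
The system is current-state opaque if every string that ends in $X_S$ has the same history as some string that ends outside $X_S$.

### 2.3 Known Results

A *unary transducer* $T$ is an NFA over $\{0,1\}$ in which each transition also carries a positive integer. Let $R(T)$ be the set of pairs $(w,n)$ such that some accepting path reads $w$ and has sum $n$.

**Fact 1** [9]. It is undecidable whether two unary transducers satisfy $R(T_1)=R(T_2)$. Hence $R(T_1)\subseteq R(T_2)$ is undecidable too.

**Fact 2** [14]. Language inclusion for NFAs over $\{0,1\}$ is PSPACE-complete.

**Fact 3** (Büchi, Elgot, Trakhtenbrot; see [15]). A set of finite words defined in monadic second-order logic (MSO) is effectively regular.

We also use Ramsey's theorem: for each $k$ one can compute an $N$ such that every $k$-coloring of the pairs from $\{1,\dots,N\}$ has a monochromatic triple.

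## 3 Opacity under General Release Mechanisms

### 3.1 Release Mechanisms

**Definition 1.** A *mechanism* $\mathcal M$ consists of:

- a finite set $Q$ of record states, with initial states $Q_0\subseteq Q$;
- a finite set $A$ of commands, with a total action $(q,a)\mapsto q\cdot a$ on $Q$, extended to words;
- a finite set $\Lambda$ of displays and a map $\lambda:Q\to\Lambda\cup\{\bot\}$;
- a reflexive and symmetric relation on $\Lambda$, whose pairs are called *linked*.

A state $q$ is *hidden* if $\lambda(q)=\bot$, and *visible* otherwise. The symbol $\bot$ is linked to nothing. The mechanism is *mute* if all states in $Q_0\cdot A^+$ are hidden.

Linked displays are those between which the intruder can read the order of writing. In a single log all displays are linked. Separate logs are modeled by unlinked displays.

Let $D$ be a finite set of *payloads*, and let $W=Q_0\times D$ be the set of *writes*. A *run* is a word in $(A\cup WA)^*$. A *plant* for $\mathcal M$ is a DES $G$ together with a payload set $D$ and a map that assigns a word in $A\cup WA$ to each transition. Each $s\in\mathcal L(G)$ then produces a run $\rho(s)$. The assigned word may depend on the source state of the transition, so release is state-dependent as in [8].

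### 3.2 Histories

The following definitions apply to any word $\rho$ over $A\cup W$.

A *record* is a position $r$ that carries a write $(\iota,d)$. Its payload is $d$. Its state at a later position is $\iota\cdot x$, where $x$ lists the commands after $r$ up to and including that position.

The intruder looks after every command. The *display* of $r$ at a command position $t$ is $\lambda$ of its state if $r<t$, and $\bot$ otherwise. The record *witnesses* $t$ if this display differs from its display at the preceding command, taken as $\bot$ if there is none.

A command position with a witness is a *change*. A record is *shown* if it is visible at some command. The first such command is its *debut*, and it is a change. Shown records and changes are the *items* of $\rho$.

The *view* at a command consists of the visible records, their payloads and displays, and the order of every two records with linked displays.

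**Definition 2.** The *history* $H(\rho)$ is the sequence of views at the changes of $\rho$, up to one renaming of records applied to all views. Explicitly, $H(\rho)=H(\rho')$ if there are a bijection between shown records and an order-preserving bijection between changes such that:

- **(H1)** corresponding records have equal payloads;
- **(H2)** corresponding records have equal displays at corresponding changes;
- **(H3)** two records whose displays are linked at some change occur in the same order in both words.

The single renaming expresses traceability. Each record behaves as if it had a persistent identifier that says nothing about when it was written. Displays are constant between changes, so debuts and witnesses are determined by the history.

### 3.3 Opacity under a Mechanism

Write $H(s)=H(\rho(s))$, and define the current-state estimate
$$\hat X(s)=\{\delta(t): t\in\mathcal L(G),\ H(t)=H(s)\}.$$

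**Definition 3.** A plant is *current-state opaque* if $\hat X(s)\not\subseteq X_S$ for all $s\in\mathcal L(G)$. The problem $\mathrm{CSO}(\mathcal M)$ is to decide this, given a plant for the fixed mechanism $\mathcal M$ and a set $X_S$.

A *finite observer* is a DFA over $\Sigma$ whose state after each $s\in\mathcal L(G)$ determines $\hat X(s)$. The DIRM-observer of [8] is one.

**Example 1.** Let $Q=Q_0=\{\mathsf{held},\mathsf{pub}\}$, with only $\mathsf{pub}$ visible. The command $\mathsf{wait}$ fixes both states, and $\mathsf{rel}$ sends both to $\mathsf{pub}$.

An event $\sigma$ writes $(\mathsf{pub},\sigma)$ if $\sigma\in\Sigma_o$, writes $(\mathsf{held},\sigma)$ if $\sigma\in\Sigma_r$, and writes nothing otherwise. It then issues $\mathsf{rel}$ if it enters $X_r$, and $\mathsf{wait}$ otherwise.

The payloads in the current view spell $P_R(s)$. Moreover, the $k$-th occurrence of $\sigma$ in any view is the record of the $k$-th occurrence of $\sigma$ in $s$, so traceability adds no information. Hence $H(s)=H(t)$ if and only if $H_R(s)=H_R(t)$, and Definition 3 specializes to that of [8]. □

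**Remark 1.** Suppose that the appearance of the $i$-th event of $s$ is computed by an arbitrary DFA that reads $s$ with position $i$ marked. The plant can track this DFA on the unmarked prefix, start each record accordingly, and issue its events as commands. Thus every such finite-state Orwellian observation, made traceable, fits Definition 1.

## 4 Mechanisms for which Opacity is Undecidable

### 4.1 Splits and Flickers

**Definition 4.** A *backlog* is a triple $(\iota,f,z)\in Q_0\times A^+\times A^+$ such that $\iota\cdot f=\iota\cdot ff$, the state $\iota\cdot ffz$ is visible, and $\iota\cdot y$ is hidden for every other nonempty prefix $y$ of $ffz$.

- A *flicker* is a backlog with a state $p\in Q_0\cdot A^+$ such that $p\cdot f=p$ and $\lambda(p\cdot y)\ne\lambda(p)$ for some prefix $y$ of $f$.

- A *split* is a backlog with a factorization $f=gh$, where $g,h\in A^+$, and a state $\kappa\in Q_0$ such that:
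  1. $\kappa\cdot h=\kappa\cdot hf$;
  2. $\kappa\cdot y$ is visible for some nonempty prefix $y$ of $hz$;
  3. $\lambda(\kappa\cdot hz)$ is not linked to $\lambda(\iota\cdot fz)$.

A mechanism is *wild* if it has a flicker or a split, and *tame* otherwise.

A backlog lets any number of records accumulate unseen while $f$ is repeated, until $z$ shows them all. In a flicker, an older record keeps changing during the accumulation. In a split, a second stream of records is shown, but its interleaving with the backlog is not.

**Proposition 1.** *Tameness is decidable in polynomial time.*

**Proof.** Enumerate $\iota$, $\kappa$, $q=\iota\cdot f$ and $p$, where $p=\kappa\cdot h$ for a split. A suitable $f$ is a path in the product of three copies of the record automaton, started in $\iota$, $q$ and $p$. For a split, a fourth copy starts in $\kappa$ at the end of $g$. A suitable $z$ is a path in the product of two copies started in $q$ and $p$. The visibility conditions need a constant number of flags. All tests are therefore reachability questions in graphs of polynomial size. □

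**Example 2.** Call a mechanism *append-only* if all displays are linked, visible states lead only to visible states, and the display is constant along every cycle. The first two conditions exclude splits, and the third excludes flickers. So every finite-state rule that only declassifies records into a single log is tame, whatever its levels and release conditions. □

### 4.2 The Reduction

For $w\in\{0,1,\star\}^*$, let $\bar w$ be $w$ with all $\star$ erased, and let $\pi(w)=(\bar w,|w|_\star)$.

**Lemma 1.** *Let $\mathcal M$ be wild. There are runs $\alpha,\varphi(0),\varphi(1),\varphi(\star),\omega$ with payloads in $\{0,1,\star,\sharp\}$ such that, with $\varphi$ extended to a morphism and $\rho_w=\alpha\,\varphi(w)\,\omega$:*

1. *the payload $\sharp$ is visible at the last command of $\rho_w$ and not earlier;*
2. *$H(\rho_w)=H(\rho_{w'})$ if and only if $\pi(w)=\pi(w')$.*

**Proof.** Use a flicker if there is one, and a split otherwise. With its backlog $(\iota,f,z)$, put
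$$\varphi(b)=(\iota,b)f\quad(b=0,1),\qquad \omega=(\iota,\sharp)fz.$$
In both cases the commands of $\varphi(\star)$ will spell $f$. So the records with payloads $0,1,\sharp$ stay hidden until the last command. There they all have the same display, and they are seen in order, spelling $\bar w\sharp$. This gives (1).

*Flicker.* Write $p=\kappa\cdot x$ with $\kappa\in Q_0$ and $x\in A^+$. Put $\alpha=(\kappa,\star)x$ and $\varphi(\star)=f$. Before the last command, only the first record can be visible. It produces the same nonempty sequence of changes in each of the $|w|+1$ copies of $f$. Hence the history determines, and is determined by, $(\bar w,|w|)$. This is equivalent to (2).

*Split.* Put $\alpha=\epsilon$ and $\varphi(\star)=g(\kappa,\star)h$. Each $\star$-record ends its own block in the state $p=\kappa\cdot h=p\cdot f$. Since there is no flicker, its display stays constant during all later copies of $f$.

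Consequently, the blocks $\varphi(0)$, $\varphi(1)$ and $(\iota,\sharp)f$ contain no change, and the views in the $i$-th block $\varphi(\star)$ depend only on $i$. The views during $z$ depend only on $|w|_\star$, except that the last one also shows $\bar w\sharp$. By condition 3, that view gives no order between these records and the $\star$-records. So $\pi(w)$ determines the history.

Conversely, every $\star$-record is shown, by condition 2. Hence the history determines $\pi(w)$. □

**Theorem 1.** *If $\mathcal M$ is wild, then $\mathrm{CSO}(\mathcal M)$ is undecidable, even with four payloads and one secret state. Moreover, some plant for $\mathcal M$ has no finite observer.*

**Proof.** Let $T_1,T_2$ be unary transducers. Obtain $G_i$ from $T_i$ as follows. Replace each transition with letter $b$ and weight $j$ by a path that produces $\varphi(b\star^j)$. Precede the initial state by a path that produces $\alpha$. From each accepting state, add a path that produces $\omega$ and ends in a new terminal state $e_i$.

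Form the usual NFA union of $G_1$ and $G_2$ with a fresh initial state. Give each transition its own event, so that the result is a DFA, and let $X_S=\{e_1\}$.

By Lemma 1(1), the history of a string contains $\sharp$ exactly when the string ends in $e_1$ or $e_2$. By Lemma 1(2), the plant is therefore opaque exactly when $R(T_1)\subseteq R(T_2)$. Fact 1 gives undecidability.

Now let both transducers have a single state, which is accepting. Give $T_1$ the loops $(0,1)$ and $(0,3)$, and give $T_2$ the loop $(0,2)$. Consider the string that takes the first loop of $G_1$ $a$ times, takes the second $b$ times, and proceeds to $e_1$. It discloses the secret exactly when $a+3b\neq 2(a+b)$, that is, when $a\ne b$. So the disclosing strings do not form a regular language, and no finite observer exists. □

### 4.3 Untraceable Records

In Example 1, event names identify records. This fails if the intruder sees events through a mask $\ell:\Sigma_o\cup\Sigma_r\to\{0,1,\star,\sharp\}$, so that its history is $\ell(H_R(s))$.

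**Proposition 2.** *History-based current-state opacity is undecidable for the DIRM with a mask.*

**Proof.** Let $k$ be the largest weight in $T_1$ and $T_2$. Replace a transition $(b,j)$ by a releasable event labeled $b$, then $j$ observable events labeled $\star$, then $k-j$ releasable events labeled $\star$. From each accepting state of $T_i$, add a releasable event labeled $\sharp$, followed by an unobservable event into $e_i$. Take the union as before, with $X_r=\{e_1,e_2\}$ and $X_S=\{e_1\}$.

An accepting path with input $b_1\cdots b_m$ and sum $n$ has the history
$$\{\epsilon,\star,\dots,\star^n,\ b_1\star^k\cdots b_m\star^k\sharp\}.$$
Strings that end elsewhere do not show $\sharp$. So the system is opaque exactly when $R(T_1)\subseteq R(T_2)$. □

**Remark 2.** The function $\ell\circ P_R$ is rational, so opacity based on the final observation is decidable for the same systems [2]. The undecidability is caused by the intruder's memory.

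## 5 Verification of Opacity for Tame Mechanisms

### 5.1 Bounded Crossing

We first describe how the two patterns appear inside a run.

- An *$N$-split* consists of shown records $v_1<u_1<\dots<v_N<u_N$ such that all $v_i$ have the same debut $T$, each $u_i$ debuts no later than $T$, and the displays of $u_i$ and $v_i$ at $T$ are not linked.

- An *$N$-flicker* consists of shown records $u<v_1<\dots<v_N$ such that all $v_i$ have the same debut, and $u$ witnesses a change between $v_i$ and $v_{i+1}$ for every $i<N$.

A run is *$N$-free* if it contains neither. The next three results are proved in the appendix.

**Lemma 2.** *There is an $N$, computable from $|Q|$, such that all runs of a tame mechanism are $N$-free.*

When $H(\rho)=H(\rho')$, fix bijections as in Definition 2 and identify the items of the two runs. A cut between two positions of $\rho$ divides the items into *early* ones, to its left, and *late* ones, to its right.

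**Lemma 3.** *Let $H(\rho)=H(\rho')$, where $\rho'$ is $N$-free. For every cut of $\rho$, the items, read in the order of $\rho'$, switch between early and late at most*
$$C=\bigl(16|Q|^2(N+1)+1\bigr)^2$$
*times.*

An automaton that reads $\rho$ can therefore guess an equivalent run $\rho'$ in boundedly many pieces. It only has to remember the plant states at the ends of those pieces.

**Proposition 3.** *Fix $\mathcal M$ and $N$. Given an NFA that accepts a set $L$ of $N$-free runs, one can construct in polynomial time an NFA for*
$$[L]=\{\rho\text{ a run}: H(\rho)=H(\rho')\text{ for some }\rho'\in L\}.$$

### 5.2 The Observer

**Theorem 2.** *If $\mathcal M$ is tame, then every plant has a computable finite observer, and $\mathrm{CSO}(\mathcal M)$ is in PSPACE. If $\mathcal M$ is also not mute, the problem is PSPACE-complete.*

**Proof.** For $x\in X$, the set $L_x=\{\rho(s):\delta(s)=x\}$ is accepted by an NFA of size linear in the plant. Lemma 2 and Proposition 3 give a polynomial-size NFA for $[L_x]$. By definition,
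$$x\in\hat X(s)\iff\rho(s)\in[L_x].$$
The observer runs $G$ on $s$, and runs the subset constructions of these NFAs on $\rho(s)$. Its states have polynomial length, and its transitions are computable in polynomial time. Searching it for an estimate contained in $X_S$ takes nondeterministic polynomial space, and hence polynomial space.

For hardness, choose $\iota\in Q_0$ and a shortest $x\in A^+$ such that $\iota\cdot x$ is visible. Put $\alpha=\epsilon$, $\varphi(b)=(\iota,b)x$ and $\omega=(\iota,\sharp)x$. In $\varphi(w)\omega$, the records debut one at a time in the order of writing, and $\sharp$ debuts at the last command. So distinct $w\in\{0,1\}^*$ have distinct histories. The construction of Theorem 1, applied to two NFAs, yields a plant that is opaque exactly when the first language is included in the second. Fact 2 applies. □

**Example 3.** Tame mechanisms can have non-rational history-equivalence. Take the states $\mathsf{new},\mathsf{old},\mathsf{next},\mathsf{on},\mathsf{gone}$. Only $\mathsf{new}$ is initial, and only $\mathsf{on}$ is visible. Every move not listed below leads to $\mathsf{gone}$.

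| Command | Moves |
|---|---|
| $\mathsf{wait}$ | fixes $\mathsf{new}$ and $\mathsf{old}$ |
| $\mathsf a$ | $\mathsf{new}\to\mathsf{old}$ |
| $\mathsf x$ | $\mathsf{old}\to\mathsf{on}$, $\mathsf{new}\to\mathsf{next}$ |
| $\mathsf y$ | $\mathsf{new}\to\mathsf{on}$, $\mathsf{old}\to\mathsf{next}$ |
| $\mathsf n$ | $\mathsf{next}\to\mathsf{on}$ |

Every backlog has $f\in\mathsf{wait}^+$, so there is no flicker. Both streams of a split would be in state $\mathsf{new}$ before $z$, so there is no split.

Let $U,V$ be nonempty blocks of writes, each write followed by $\mathsf{wait}$. The runs $U\mathsf aV\mathsf{xn}$ and $V\mathsf aU\mathsf{yn}$ both show $U$ and then $V$. Between runs of these two forms, history-equivalence is exactly the exchange of two arbitrary blocks, which is not a rational relation. □

### 5.3 The Classification

Suppose that $H(s)$ has $n$ views, and let $0\le j\le n$. Let $\hat X_j(s)$ be the set of states $\delta(t')$, where $t'$ is a prefix of some $t\in\mathcal L(G)$ with $H(t)=H(s)$, and $H(t')$ has exactly $j$ views. A plant is *$K$-step opaque* if $\hat X_j(s)\not\subseteq X_S$ whenever $n-j\le K$. Steps are thus counted in observed changes, and $K=\infty$ gives *infinite-step opacity*.

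A plant with several initial states is *initial-state opaque* if every history produced from a secret initial state is also produced from a non-secret one.

**Theorem 3.** *Fix a mechanism $\mathcal M$ that is not mute. Each of current-state, initial-state, $K$-step and infinite-step opacity is PSPACE-complete if $\mathcal M$ is tame, and undecidable if $\mathcal M$ is wild. All plants for $\mathcal M$ have finite observers if and only if $\mathcal M$ is tame.*

**Proof.** Theorems 1 and 2 cover current-state opacity and observers.

*Upper bounds.* Initial-state opacity is an inclusion $L_1\subseteq[L_2]$, where $L_1$ and $L_2$ are regular sets of runs. Proposition 3 applies directly.

For $K$-step opacity, allow commands to carry a flag that does not affect their action. Require corresponding changes in Definition 2 to have equal flags. Lemma 3 still applies. So does Proposition 3, whose proof copies flags from $\rho$ exactly as it copies payloads.

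Encode the index $j$ by flagging the $j$-th change, with no flag when $j=0$. Let $L_1$ consist of the flagged runs of the plant with $n-j\le K$. Let $L_2$ consist of the flagged runs of strings that have a prefix with exactly $j$ changes ending outside $X_S$. Then $K$-step opacity is the inclusion $L_1\subseteq[L_2]$.

A fixed DFA detects changes by storing the set of pairs (state, last display) of the records written so far. Hence $L_2$ has a polynomial-size NFA. So does $L_1$, apart from a binary counter when $K$ is finite. The inclusion is checked on the fly in polynomial space.

*Lower bounds.* In the plants of Theorems 1 and 2, the only secret state is terminal. So $\hat X_j(s)$ contains a non-secret state for $j<n$, while $\hat X_n(s)=\hat X(s)$. For these plants, $K$-step and current-state opacity coincide for every $K\le\infty$.

For initial-state opacity, let a secret initial state start $G_1$. Let non-secret initial states start $G_2$ and a copy of $G_1$ without the transitions into $e_1$. The copy covers all histories of $G_1$ without $\sharp$, and only $G_2$ can cover the others. So the same inclusions are encoded. □

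**Remark 3.** The mechanism is fixed in these bounds. The constructions are effective in $\mathcal M$, but the degree of the polynomial depends on a Ramsey number, and we make no claim of practical efficiency.

**Remark 4.** The upper bounds use tameness only through Lemma 2. For any fixed mechanism and fixed $N$, they therefore hold for plants whose runs are all $N$-free. This includes every plant in which fewer than $N$ records ever debut together.

## 6 Case Study on Log Retention in Cloud Services

In the medical cloud service of [8], uploads are public, while preprocessing operations are held until a backup exposes the log. An operator may add a retention or formatting rule to this mechanism. Theorem 3 decides which rules keep verification possible for all plants.

| Design | Rule added to Example 1 | Verification |
|---|---|---|
| Delete | $\mathsf{del}$ permanently hides published records | undecidable |
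| Tombstone | $\mathsf{del}$ permanently gives them a second, linked display | PSPACE-complete |
| Purge | $\mathsf{del}$ permanently hides published and held records | PSPACE-complete |
| Separate log | $\mathsf{rel}$ moves held records to an unlinked display | undecidable |
| Status flag | $\mathsf{tog}$ switches published records between two displays | undecidable |

*Delete* has a split with $\iota=\mathsf{held}$, $\kappa=\mathsf{pub}$, $g=h=\mathsf{wait}$ and $z=\mathsf{del}\,\mathsf{rel}$. *Separate log* has the same split with $z=\mathsf{rel}$. *Status flag* has a flicker with $f=\mathsf{tog}\,\mathsf{tog}$ and $z=\mathsf{rel}$.

*Tombstone* is append-only. Under *Purge*, every backlog has $f\in\mathsf{wait}^+$ and $z\in\mathsf{wait}^*\mathsf{rel}$, so neither pattern occurs.

The designs also leak different information. Suppose that a secret execution uploads and then filters, while a non-secret one filters and then uploads. Both continue with $\mathsf{del}$ and $\mathsf{rel}$. Under *Delete*, both show the upload, then an empty log, then the filtering. Under *Tombstone*, the last view separates them.

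The *Delete* history is always obtained from the *Tombstone* history by removing tombstones and repeated views. Verifying a plant under *Tombstone* is therefore a sound, though incomplete, test for *Delete*.

## 7 Conclusion

We classified history-based opacity for all finite-state release mechanisms with traceable, data-carrying records, where records displayed alike are seen in order. Splits and flickers are the only causes of undecidability. Without them, equivalent runs cross each other's cuts boundedly often, which yields finite observers and polynomial-space verification for each fixed mechanism.

Two classifications remain open. One concerns untraceable records, for which Proposition 2 shows that the boundary is different. The other concerns mechanisms that publish unordered batches, so that the linking relation is not reflexive.

## References

[1] IJ. J. Aalbersberg and H. J. Hoogeboom. Characterizations of the decidability of some problems for regular trace languages. *Mathematical Systems Theory*, 22:1–19, 1989.

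[2] B. Bérard and J. Mullins. Verification of information flow properties under rational observation. arXiv:1409.0871, 2014.

[3] D. Berwanger and L. Doyen. Observation and distinction. Representing information in infinite games. arXiv:1809.05978, 2018.

[4] D. Berwanger, L. Doyen, and T. Soullard. Synthesising full-information protocols. arXiv:2307.01063, 2023.

[5] J. W. Bryans, M. Koutny, L. Mazaré, and P. Ryan. Opacity generalised to transition systems. *International Journal of Information Security*, 7(6):421–435, 2008.

[6] F. Cassez, J. Dubreil, and H. Marchand. Synthesis of opaque systems with static and dynamic masks. *Formal Methods in System Design*, 40(1):88–115, 2012.

[7] K. Hashiguchi. Recognizable closures and submonoids of free partially commutative monoids. *Theoretical Computer Science*, 86:233–241, 1991.

[8] J. Hou, X. Yin, and S. Li. A framework for current-state opacity under dynamic information release mechanism. arXiv:2012.04874, 2020.

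[9] O. H. Ibarra. The unsolvability of the equivalence problem for ε-free NGSM's with unary input (output) alphabet and applications. *SIAM Journal on Computing*, 7(4):524–532, 1978.

[10] E. Kozyri and F. B. Schneider. RIF: Reactive information flow labels. *Journal of Computer Security*, 28(2), 2020.

[11] J. Mullins and M. Yeddes. Opacity with Orwellian observers and intransitive non-interference. In *12th Int. Workshop on Discrete Event Systems*, pages 344–349, 2014.

[12] A. Muscholl and D. Peled. Message sequence graphs and decision problems on Mazurkiewicz traces. In *MFCS*, 1999.

[13] E. Ochmański. Regular behaviour of concurrent systems. *Bulletin of the EATCS*, 27:56–67, 1985.

[14] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9, 1973.

[15] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, volume 3. Springer, 1997.

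[16] J. Wang, S. Baldi, W. Yu, and X. Yin. Enforcing opacity in discrete event systems via delayed observations. arXiv:2608.06489, 2026.

[17] X. Yin. Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713, 2026.

## Appendix: Remaining Proofs

### Proof of Lemma 2

Suppose that a run contains an $N$-split or an $N$-flicker, and let $T$ be the common debut of the $v_i$. For records $a<b$, let $\langle a,b\rangle$ be the sequence of commands between them. It is nonempty, because every write in a run is followed by a command.

Color each pair $i<j$ by the initial state of $v_i$ and by the map on $Q$ induced by $\langle v_i,v_j\rangle$. For an $N$-split, also include the map induced by $\langle u_i,v_j\rangle$. The number of colors depends only on $|Q|$. Choose $N$ so that there is a monochromatic triple $i<j<k$.

Let $\iota$ be the common initial state of $v_i$ and $v_j$. Put $f=\langle v_j,v_k\rangle$, and let $z$ list the commands after $v_k$ up to and including $T$. The words $\langle v_i,v_j\rangle$, $f$ and $\langle v_i,v_j\rangle f$ induce the same map, which is therefore idempotent. So $q=\iota\cdot f$ satisfies $q\cdot f=q$.

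The record $v_j$ shows that $\iota$ stays hidden along $f$. The record $v_i$ is in state $q$ at position $v_j$. It shows that $q$ stays hidden along $fz$ until the last command, where it becomes visible. Hence $(\iota,f,z)$ is a backlog.

***Case 1: $N$-flicker.*** Let $p$ be the state of $u$ at position $v_j$. Then $p\in Q_0\cdot A^+$. Since $u<v_i$, the state $p$ lies in the image of the idempotent map, so $p\cdot f=p$. The record $u$ enters $f$ with display $\lambda(p)$ and witnesses a change during $f$. This is a flicker.

***Case 2: $N$-split.*** Put $g=\langle v_j,u_j\rangle$ and $h=\langle u_j,v_k\rangle$, and let $\kappa$ be the initial state of $u_j$. The words $h$, $\langle u_i,v_j\rangle$ and $\langle u_i,v_j\rangle f$ induce the same map, so $\kappa\cdot h=\kappa\cdot hf$. Up to $T$, the record $u_j$ receives the commands $hz$. It debuts no later than $T$, and it is not linked to $v_j$ at $T$. This is a split.

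Both cases contradict tameness. □

### Proof of Lemma 3

Put $m=|Q|$ and $M=8m^2(N+1)$, so that $C=(2M+1)^2$. All records below are shown records.

**Grouping.** Cut any run at any place. Group the records to the left of the cut by their state at the cut and by whether they have already debuted. There are at most $2m$ groups.

Members of a group have equal displays at all commands to the right of the cut. They also have equal displays at the last command to its left: $\lambda$ of their common state if they have debuted, and $\bot$ otherwise. Hence they witness the same changes to the right of the cut. If they have not yet debuted, they have the same debut.

We call the groups for the given cut of $\rho$ *classes*. Their properties concern the history, so they hold in $\rho'$ too. We also use two immediate facts:

- Early changes precede late changes in both runs.
- A late record is hidden at every early change. So it neither witnesses an early change nor debuts at one.

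From now on, $<$ denotes the order of $\rho'$.

***Step 1: the records switch sides fewer than $2M$ times.*** Otherwise there are records
$$r_1<l_1<\dots<r_M<l_M$$
with all $r_i$ late and all $l_i$ early. Keep $4m(N+1)$ indices for which the $l_i$ belong to one class, and let $l$ be the last of these $l_i$.

The record $l$ follows every retained $r_i$ in $\rho'$ and precedes it in $\rho$. By (H3), their displays are never linked. The $r_i$ are visible only at late changes, where every retained $l_j$ has the display of $l$. Therefore no retained $r_i$ is linked to a retained $l_j$ at any change.

Let $T^*$ be the latest debut of a retained $l_j$. All retained records precede $T^*$. At least one of the following cases occurs.

- At least $2m(N+1)$ retained $r_i$ debut after $T^*$. Apply grouping to $\rho'$, cut just after $T^*$. Then $N$ of these $r_i$ have the same debut. With their partners $l_i$, they form an $N$-split in which the $r_i$ play the role of the $v$'s.

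- At least $2m(N+1)$ retained $r_i$ debut no later than $T^*$. Then $T^*$ is late, so it is the debut of every member of the class. For indices $i_0<\dots<i_N$ of this kind,
$$l_{i_0}<r_{i_1}<l_{i_1}<\dots<l_{i_{N-1}}<r_{i_N}$$
is an $N$-split in which the $l$'s play the role of the $v$'s.

Both cases contradict $N$-freeness, which completes Step 1.

The changes switch sides at most once. So the items of $\rho'$ can be divided into at most $2M+1$ consecutive intervals, in each of which all records are on one side and all changes are on one side.

***Step 2: each interval contains at most $2M$ switches.*** Otherwise its records and changes are on opposite sides, and it contains
$$c_0<v_1<c_1<\dots<v_M<c_M,$$
where the $c_i$ are changes and the $v_i$ are records.

First, the $v_i$ have at most $2m$ distinct debuts. If they are late, then $c_M$ is early, so none has debuted by $c_M$. Grouping in $\rho'$ just after $c_M$ then gives the bound. If they are early, they follow the late change $c_0$. Their debuts are then late, and hence determined by their classes.

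Second, choose a witness $u_i<c_i$ of each $c_i$, for $1\le i\le M$.

- If $u_i<c_0$, assign to $u_i$ its group for the cut of $\rho'$ just after $c_0$.
- Otherwise $u_i$ lies in the interval, on the side opposite to $c_i$. A late record cannot witness an early change, so $u_i$ is early and the changes are late. Assign to $u_i$ its class.

There are at most $4m$ assigned values. Witnesses with the same value witness the same changes among $c_1,\dots,c_M$.

Since $M=2m\cdot4m\cdot(N+1)$, there are indices $i_0<\dots<i_N$ that agree on both the debut of $v_i$ and the value of $u_i$. The record $u=u_{i_0}$ precedes $v_{i_1}$ and witnesses every $c_{i_k}$. Hence $u<v_{i_1}<\dots<v_{i_N}$ is an $N$-flicker, a contradiction.

Including the boundaries between intervals, the total number of switches is at most $(2M+1)2M+2M<C$. □

### Proof of Proposition 3

Let $\mathcal B$ be an NFA for $L$ with $n$ states.

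***Step 1: summarizing the gaps between items.*** Let $\gamma$ be a word over $A\cup W$, and let $x$ be its sequence of commands. The *type* of $\gamma$ consists of:

- the map $q\mapsto q\cdot x$;
- for each $q\in Q$, the set $\{\lambda(q\cdot y): y\text{ a nonempty prefix of }x\}$;
- the set of states, at the end of $\gamma$, of the records written in $\gamma$;
- a bit that tells whether one of these records is shown within $\gamma$.

The type is computed by a DFA that ignores payloads and depends only on $\mathcal M$. Fix a representative word of each type, using a dummy payload.

Write any word as $\gamma_1y_1\cdots\gamma_ky_k\gamma_{k+1}$, where the $y_j$ are its items. We claim that replacing the gaps $\gamma_j$ by words of the same types preserves both the items and the history.

By the first component of the type, each record $y_j$ keeps its states at all gap boundaries, and hence its displays at the commands among the $y$'s. By the second, it keeps its set of displays in each gap. The old gap contained no change. So this set is either empty or consists of the display with which the record entered the gap.

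A record written in a new gap is hidden within that gap, by the fourth component. By the third, it leaves the gap in the same state as some never-shown record of the old word. By the first two components, it is never shown afterwards.

Thus the shown records, the changes and the views are unchanged, which proves the claim.

***Step 2: encoding an equivalent run.*** Suppose that $H(\rho)=H(\rho')$ is nonempty, where
$$\rho'=\gamma_1y_1\cdots\gamma_ky_k\gamma_{k+1}\in L.$$
Mark the items of $\rho$. At the position corresponding to $y_j$, write the type of $\gamma_j$ and the letter of $y_j$ without its payload. At the position of $y_k$, also write the type of $\gamma_{k+1}$.

For $j<k$, draw an arc in $\rho$ from the position of $y_j$ to that of $y_{j+1}$. By Lemma 3, at most $C$ arcs cross any cut. So each position belongs to the closed spans of at most $2C$ arcs. Greedy coloring from left to right, with $2C$ colors, makes the spans of equally colored arcs disjoint.

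At each marked position, write the colors of its incoming and outgoing arcs. The arcs can be recovered by pairing the occurrences of each color: first with second, third with fourth, and so on. The alphabet of annotations depends only on $\mathcal M$ and $N$.

***Step 3: checking the history.*** Call an arbitrary annotation of $\rho$ *correct* if the following hold.

1. The marked positions are exactly the items of $\rho$.
2. The colors decode to arcs that form one directed path through all marked positions.
3. Let $\rho''$ be the word obtained by following this path and writing the representative gaps and the annotated letters, with payloads copied from $\rho$. Then the items of $\rho''$ are exactly the annotated letters. Their correspondence with the marked positions sends records to records and changes to changes, preserves the order of changes, and satisfies (H2) and (H3).

Correctness implies $H(\rho'')=H(\rho)$. By Step 1, the annotation from Step 2 is correct.

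Correctness is definable in MSO over the annotated word. The arcs are definable, and so is their transitive closure. A position of $\rho''$ is a marked position with a bounded offset, so the order and the payload-free letters of $\rho''$ are definable. In either word, the state of a record at a later position is defined by quantifying over a run of the record automaton along the relevant order. Displays, items and conditions 1–3 are expressed from these relations.

The sentence does not mention payloads, so it depends only on $\mathcal M$ and $N$. By Fact 3, an automaton of constant size checks correctness.

***Step 4: checking membership in $L$.*** For each type, compute the pairs of states of $\mathcal B$ that are connected by a word of that type. This is reachability in the product of $\mathcal B$ with the type DFA.

A second automaton reads the annotated word and guesses a state of $\mathcal B$ for each arc. It stores this state, under the arc's color, while it is inside the arc's span. This needs at most $(n+1)^{2C}$ states.

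At each marked position, it checks that $\mathcal B$ can move from the state on the incoming arc to the state on the outgoing arc by reading a word of the annotated type and then the annotated letter. The payload of that letter is copied from $\rho$. At the start of the path, an initial state of $\mathcal B$ replaces the incoming state. At the end of the path, a word of the final annotated type must lead on to acceptance.

Take the product of the two automata, project away the annotations, and restrict the input to runs. By Step 2, every run of $[L]$ with nonempty history is accepted.

Conversely, suppose that $\rho$ is accepted. Concatenating the local paths of $\mathcal B$ gives a word $\rho'\in L$ that differs from $\rho''$ only by replacing gaps with words of equal types. Steps 1 and 3 give $H(\rho')=H(\rho'')=H(\rho)$.

Finally, the runs with empty history are recognized by the fourth component of their type. Add them to the language if $L$ contains one, which is again a reachability test. For fixed $\mathcal M$ and $N$, the whole construction takes polynomial time. □
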